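# How close can one get to the oracle? The exact price of an unknown null for false discovery rate control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test $n$ hypotheses from independent observations. The null distribution is Gaussian with unknown mean and variance, and the alternatives are arbitrary. Roquain and Verzelen showed that the oracle Benjamini–Hochberg procedure can be mimicked when the number of false nulls is much smaller than $n/\log n$, and cannot when it is much larger. We compute the loss itself, with its sharp constant, on and beyond this boundary. Suppose that the false discovery rate (FDR) must be at most $\alpha$ with up to $k_2$ false nulls, and that power is evaluated with up to $k_1\le k_2$ false nulls. To first order in the exponent, the highest level at which the oracle can be matched is $\alpha(\alpha/k_1)^{s^2-1}$, where $s$ is an explicit function of $k_1/n$ and $k_2/n$. This level is $\alpha e^{-\sqrt{2\pi e}\,\lambda}$ for $k_1=k_2\sim\lambda n/\log n$, and $\alpha2^{-\gamma/(1-\gamma)}$ for $k_1\sim n^\gamma$ and $k_2\sim n/2$. It is attained by a step-up procedure that does not use $k_1$ and controls the FDR in finite samples. We deduce a necessary and sufficient condition on $(k_1,k_2)$ for mimicking the oracle. The results extend to Subbotin location–scale families.

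## 1. Introduction

### 1.1. Background

The procedure of Benjamini and Hochberg (1995), BH for short, needs the null distribution of the test statistics. Efron (2004) argued that in large studies this distribution should be fitted to the data, typically within the Gaussian family. Roquain and Verzelen (2022), hereafter RV, studied what this fitting costs when nothing is assumed on the alternatives. They call a procedure AMO (asymptotically mimicking the oracle) if it asymptotically has the FDR guarantee and the power of BH run with the true null. With at most $k$ false nulls, their main theorem gives an AMO procedure for $k\ll n/\log n$ and rules one out for $k\gg n/\log n$.

This leaves three questions open. The first is what happens for $k\asymp n/\log n$. The second is how much power remains available above the boundary. The third arises because a user would like the FDR guarantee to hold even if the signal is less sparse than expected. RV showed that such protection can cost power on sparse data, but gave no matching procedure.

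### 1.2. Aim

All three are cases of the following question.

> *A procedure must have FDR at most $\alpha$ whenever there are at most $k_2$ false nulls. What is the largest $\beta$ for which it can be as powerful as the oracle BH procedure of level $\beta$ whenever there are at most $k_1$ false nulls?*

We keep the model and the two risks of RV.

### 1.3. Our contribution

Theorem 2.3 identifies $\log(\alpha/\beta)$ with an explicit quantity $\Lambda$, up to an error $o(1+\Lambda)$. It has the following consequences.

- The oracle can be mimicked if and only if $(k_2/n)\log(2k_1)/\log(2k_2/k_1)\to0$. For $k_1=k_2=k$ this reads $k=o(n/\log n)$, which settles the critical case.
- On the boundary $k\sim\lambda n/\log n$, the level is divided by exactly $e^{\sqrt{2\pi e}\,\lambda}$. We also find the limiting minimax probability of falling behind the oracle.
- A single procedure, whose only input is $\alpha$, controls the FDR whenever the true nulls form a majority and mimics the oracle with $n^{o(1)}$ false nulls. With $n^\gamma$ false nulls it loses a factor $2^{\gamma/(1-\gamma)}$ in level, and no procedure with the same FDR guarantee loses less.

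### 1.4. Work related to the price of an unknown null

The closest work is RV, whose results we cite with their arXiv numbering. Their Theorem 3.1 shows that a procedure with small FDR loses at least a factor 2 in level when $k_2\ge cn\log(2/\alpha)\{1+\log(k_2/k_1)\}/\log n$, for an unspecified constant $c$. Their Theorem 3.2 treats $k_1=k_2=k$ when $(k/n)\log(n/\alpha)$ is below a small constant, and bounds the FDR by $\alpha$ plus a remainder.

We borrow two devices from RV. Our lower bound starts from their mixture, the maximum of two weighted null densities, and from their posterior computation of its FDR. Such mixtures come from robust statistics (Huber, 1964; Chen, Gao and Ren, 2018). We reach the sharp constant by adding a small, calibrated amount of signal in the tail. Our FDR proof uses their idea of pushing a rejected observation outwards; see also Ferreira and Zwinderman (2006) and Carpentier et al. (2021).

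Our procedure resembles the boxplot fences of Tukey (1977), of which BH-calibrated versions are described by Tong et al. (2026). It optimizes over all pairs of order statistics. Luo and Gao (2024) used quantiles at all levels to adapt to an unknown contamination proportion, and also separated the proportion used for validity from the one used for performance. Their subject is the length of confidence intervals for a location parameter. The minimax bias of scale estimators is studied by Martin and Zamar (1993).

Other work restricts the alternatives, either to one side of the null (Carpentier et al., 2021) or to Gaussian mixtures (Jin and Cai, 2007; Kotekal and Gao, 2024; Wang, Chai and Gao, 2026). We make no such restriction.

### 1.5. Notation and presentation of the paper

**Notation.** Let $\phi$ be the standard normal density and $\phi_v=\phi(\cdot/v)/v$. We set
$$\Psi(y)=2\int_y^\infty\phi,\qquad q=\Psi^{-1}:(0,2)\to\mathbb R,\qquad G=-\log\Psi .$$
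The order statistics are $Y_{(1)}\le\dots\le Y_{(n)}$, and $x_+=x\vee0$. Limits are taken as $n\to\infty$, and the index $n$ is usually omitted.

**Organization of the paper.** Section 2 gives the setting, the procedure and the main result. Section 3 states the two bounds behind it. Section 4 treats non-Gaussian nulls, and Section 5 is a discussion. The proofs are in the appendix.

## 2. Setting and presentation of the main results

### 2.1. Framework

We observe $Y\sim P=\otimes_{i=1}^nP_i$, with $n\ge4$. The model $\mathcal P$ contains all such products for which more than $n/2$ marginals equal one Gaussian distribution $\mathcal N(\theta,\sigma^2)$. The indices of these marginals form the set $\mathcal H_0$ of true nulls, of size $n_0$. Its complement $\mathcal H_1$ has size $n_1=n_1(P)$.

### 2.2. Criteria

A procedure, possibly randomized, returns a set $R\subset\{1,\dots,n\}$. Its false and true discovery proportions are
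$$\mathrm{FDP}(R)=\frac{|R\cap\mathcal H_0|}{|R|\vee1},\qquad \mathrm{TDP}(R)=\frac{|R\cap\mathcal H_1|}{n_1\vee1}.$$
The oracle $p$-values are $p_i^*=\Psi(|Y_i-\theta|/\sigma)$. The oracle $\mathrm{BH}^*_\beta$ rejects those at or below $\max\{t\in[0,1]:\sum_i\mathbf 1\{p_i^*\le t\}\ge nt/\beta\}$. The risks of RV are
$$\mathbf I(R,k)=\sup_{n_1(P)\le k}\mathbb E_P\,\mathrm{FDP}(R),\qquad \mathbf{II}(R,k,\beta)=\sup_{n_1(P)\le k}\mathbb P_P\big(\mathrm{TDP}(R)<\mathrm{TDP}(\mathrm{BH}^*_\beta)\big),$$
with suprema over $P\in\mathcal P$. The risk $\mathbf{II}$ is nondecreasing in $k$ and in $\beta$.

We call a family $(R_\alpha)$ *$(k_1,k_2)$-AMO* if, for some positive $\eta_n\to0$,
$$\limsup_n\sup_{\alpha\in(1/n,1/2)}\{\mathbf I(R_\alpha,k_2)-\alpha\}\le0,\qquad \sup_{\alpha\in(1/n,1/2)}\mathbf{II}\big(R_\alpha,k_1,\alpha(1-\eta_n)\big)\to0 .$$
For $k_1=k_2$ this is the definition of RV.

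### 2.3. The hidden scale factor

Unless stated otherwise, the integers $k_1,k_2$ and the level $\alpha$ may depend on $n$ and satisfy
$$1\le k_1\le k_2<n/2,\qquad \limsup k_1/n<1/2,\qquad 1/n\le\alpha\le1/2. \tag{1}$$
Put $\varepsilon_1=k_1/n$, $\varepsilon_2=k_2/n$, $\kappa=\varepsilon_1/\varepsilon_2$ and $a=-\log(1-\varepsilon_2)$. Define $s=s(\varepsilon_1,\varepsilon_2)>1$ and $\Lambda$ by
$$\int\max\{(1-\varepsilon_1)\phi,\,(1-\varepsilon_2)\phi_s\}=1,\qquad \Lambda=(s^2-1)\log(k_1/\alpha). \tag{2}$$
Thus $s$ is the largest factor for which an $\varepsilon_2$-contamination of $\mathcal N(0,s^2)$ can equal an $\varepsilon_1$-contamination of $\mathcal N(0,1)$. For $\kappa\in(0,1]$, let
$$D(\kappa)=\min_{x>0}\frac{\kappa+(1-\kappa)\Psi(x)}{x\phi(x)},\qquad\text{so that}\quad D(1)=\sqrt{2\pi e}.$$

**Lemma 2.1.** *For real numbers $0<\varepsilon_1\le\varepsilon_2\le1/2$ with $\varepsilon_1<1/2$, the solution $s>1$ exists, is unique, and is continuous in $(\varepsilon_1,\varepsilon_2)$. It behaves as follows in three regimes.*

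- *(A) If $\varepsilon_1,\varepsilon_2$ have positive limits, the first below $1/2$, then $s$ has a limit in $(1,\infty)$.*
- *(B) If $\varepsilon_2\to0$ and $\kappa\to\kappa_0>0$, then $s^2-1\sim D(\kappa_0)\,\varepsilon_2$.*
- *(C) If $\kappa\to0$, then $s^2-1\sim a/\log(1/\kappa)$.*

Under (1), every subsequence has a further subsequence in one of these regimes. In particular,
$$s^2-1\asymp\varepsilon_2/\log(2/\kappa). \tag{3}$$

### 2.4. The fence BH procedure

Alternatives can add observations to a tail of the sample but cannot remove any. Each pair of order statistics therefore gives outer bounds, or fences, for the extreme quantiles of the null. We use the best pair at each step of a step-up rule.

Given $\alpha$ and $k_2$, set
$$m=n-k_2,\qquad \alpha'=\alpha(1-1/n),\qquad L=\log(2n^2/\alpha),\qquad j^+=(\sqrt j+\sqrt{2L})^2 .$$
Let $\mathcal J$ be the set of pairs $(j,l)$ of positive integers with $j^++l^+<m$. For $(j,l)\in\mathcal J$ and $1\le r\le n$, let
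$$B_j=Y_{(n+1-j)},\quad A_l=Y_{(l)},\quad z_j=q(2j^+/m),\quad w_r=q(\alpha'r/m),\quad \widehat\sigma_{jl}=\frac{B_j-A_l}{z_j+z_l}.$$
Here $A_l\le B_j$ and $z_j+z_l>0$. With $\widetilde\theta=Y_{(\lceil n/2\rceil)}$ and $\min\emptyset=\infty$, define
$$\tau_r=\min_{(j,l)\in\mathcal J}\max\Big\{B_j+\widehat\sigma_{jl}(w_r-z_j)_+-\widetilde\theta,\ \ \widetilde\theta-A_l+\widehat\sigma_{jl}(w_r-z_l)_+\Big\}. \tag{4}$$
The sequence $(\tau_r)$ is nonnegative and nonincreasing.

**Definition 2.2.** Let $\widehat r$ be the largest $r\in\{1,\dots,n\}$ such that $|\{i:|Y_i-\widetilde\theta|>\tau_r\}|\ge r$. The *fence BH procedure* is $\mathrm{FBH}_{\alpha,k_2}=\{i:|Y_i-\widetilde\theta|>\tau_{\widehat r}\}$. It rejects nothing if there is no such $r$.

The procedure does not use $k_1$. It is invariant under increasing affine maps of the data and is computable in polynomial time.

### 2.5. Presentation of the results

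#### 2.5.1. Main result

**Theorem 2.3.** *Assume (1) and fix $\eta\in(0,1)$.*

*(i) Suppose that $k_1\to\infty$ and $\liminf\Lambda>0$. Every sequence of procedures with $\mathbf I(R,k_2)\le\alpha(1+o(1))$ satisfies*
$$\liminf_n\ \mathbf{II}\big(R,k_1,\alpha e^{-(1-\eta)\Lambda}\big)>0 .$$

*(ii) We have $\mathbf I(\mathrm{FBH}_{\alpha,k_2},k_2)\le\alpha$ for every $n$. For $n$ large enough,*
$$\mathbf{II}\big(\mathrm{FBH}_{\alpha,k_2},k_1,\alpha e^{-(1+\eta)\Lambda-\eta}\big)\le\alpha/n .$$

For fixed $\alpha$, the condition $k_1\to\infty$ follows from $\liminf\Lambda>0$. Indeed, (3) gives $\Lambda\to0$ along any subsequence on which $k_1$ is bounded.

#### 2.5.2. Consequences of the main result

The first consequence contains the existence and non-existence statements of RV's Theorem 2.5. It needs no condition on $\limsup k_1/n$.

**Corollary 2.4.** *Let $1\le k_1\le k_2<n/2$. A $(k_1,k_2)$-AMO family exists if and only if*
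$$\frac{k_2}{n}\cdot\frac{\log(2k_1)}{\log(2k_2/k_1)}\longrightarrow0. \tag{5}$$

For $k_1=k_2=k$, condition (5) means $k=o(n/\log n)$. For $k_2\asymp n$, it means $k_1=n^{o(1)}$. It also holds whenever $k_2=o(n)$ and $k_1\le n^\gamma$ for some $\gamma<1$.

Next, fix $\alpha$. By Theorem 2.3 and Lemma 2.1, the oracle levels that can be matched with probability tending to one are separated from those that cannot by the following values.

| Sparsities | Critical oracle level |
|---|---|
| $k_1=k_2\sim\lambda n/\log n$, $\lambda>0$ | $\alpha\exp(-\sqrt{2\pi e}\,\lambda)$ |
| $k_2\sim\lambda n/\log n$, $\lambda>0$, and $k_1/k_2\to\kappa_0>0$ | $\alpha\exp(-D(\kappa_0)\lambda)$ |
| $k_2/n\to\varepsilon\in(0,1/2]$ and $k_1=n^{\gamma+o(1)}$, $0<\gamma<1$ | $\alpha(1-\varepsilon)^{\gamma/(1-\gamma)}$ |
| $k_1=k_2\sim\varepsilon n$, $0<\varepsilon<1/2$ | $n^{1-s^2+o(1)}$, where $\mathrm{TV}(\phi,\phi_s)=\varepsilon/(1-\varepsilon)$ |

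Here TV is the total variation distance. For example, with $\sqrt n$ false nulls, protecting the FDR over the whole model $\mathcal P$ costs exactly a factor 2 in level.

When the loss is a constant factor, we can also compute the minimax risk above the critical level.

**Corollary 2.5.** *Assume (1). Fix $\alpha,\beta\in(0,1/2)$, and suppose that $\Lambda\to\Lambda_0\in(0,\infty)$ with $\beta e^{\Lambda_0}<1/2$. Then, with the infimum taken over randomized procedures,*
$$\inf_{R:\ \mathbf I(R,k_2)\le\alpha}\mathbf{II}(R,k_1,\beta)\longrightarrow\Big(1-\frac{\alpha}{\beta}\,e^{-\Lambda_0}\Big)_+ .$$

In particular, let $k_1=k_2\sim\lambda n/\log n$ and let $\beta=\alpha$ be small enough. The minimax probability of falling behind the oracle then tends to $1-e^{-\sqrt{2\pi e}\,\lambda}$.

## 3. Lower and upper bounds

### 3.1. Lower bound

Part (i) of Theorem 2.3 comes from a bound with a free parameter $\rho$.

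**Theorem 3.1.** *Assume (1), $k_1\to\infty$ and $\liminf\Lambda>0$. Fix $\eta\in(0,1)$, and let the sequences $\rho$ and $\beta$ satisfy*
$$\alpha\le\rho\le1,\qquad\rho=O(\alpha),\qquad\rho e^{-(1-\eta)\Lambda}\le\beta\le1/2 .$$
*If $\mathbf I(R,k_2)\le\alpha(1+o(1))$, then*
$$\mathbf{II}(R,k_1,\beta)\ge1-\frac\alpha\rho\Big\{1+\Big(\rho-\frac1{2s}\Big)_+\Big\}-o(1). \tag{6}$$

To deduce Theorem 2.3(i), apply this result with $\eta/2$ in place of $\eta$, with $\beta=\alpha e^{-(1-\eta)\Lambda}$, and with $\rho=1\wedge\alpha e^{2\wedge(\eta\Lambda/2)}$. Then $\limsup\alpha/\rho<1$, and we may work in one regime at a time.

In regimes (B) and (C), $1/(2s)\ge\alpha-o(1)$, so the right side of (6) is at least $(1-\alpha)(1-\alpha/\rho)-o(1)$. In regime (A), $\Lambda\to\infty$, so eventually $\rho=e^2\alpha$ or $\rho=1$. The right side is then at least $1-2e^{-2}-o(1)$ or $1/(4s)-o(1)$, respectively. This proves (i).

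Theorem 3.1 is proved in Appendix A by building a distribution with two readings. Under the first, the oracle makes true discoveries. Under the second, even the most extreme observations are null with posterior probability at least $\rho$.

### 3.2. Upper bound

The next result is non-asymptotic. For a point $x>0$, which is used only in the analysis, define
$$\mu=k_1+(n-k_1)\Psi(x),\qquad M=(\sqrt\mu+6\sqrt L)^2,\qquad M'=(\sqrt{\mu+k_1}+6\sqrt L)^2 .$$
Note that $M\le M'\le2M$. When $M<m$ and $2k_1+\sqrt{2nL}<n$, set
$$z=q\Big(\frac Mm\Big),\quad z'=q\Big(\frac{M'}m\Big),\quad v=\frac xz,\quad b=q\Big(\frac{n-2k_1-\sqrt{2nL}}{n-k_1}\Big),\quad\Delta=v(z-z')+2b,$$
$$\Gamma(x)=(v^2-1)\log\frac M{\alpha'}+\log\frac M{n\Psi(x)}+\Delta\,G'(vw_1+\Delta). \tag{7}$$
Since $M\ge n\Psi(x)$, we have $v\ge1$ and $\Gamma(x)\ge0$.

**Theorem 3.2.** *For all $n\ge4$, $\alpha\in(0,1/2]$ and $1\le k_1\le k_2<n/2$,*
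$$\mathbf I(\mathrm{FBH}_{\alpha,k_2},k_2)\le\alpha. \tag{8}$$
*If moreover $M<m$, $2k_1+\sqrt{2nL}<n$ and $0<\beta<\alpha'e^{-\Gamma(x)}$, then*
$$\sup_{n_1(P)\le k_1}\mathbb P_P\big(\mathrm{BH}^*_\beta\not\subset\mathrm{FBH}_{\alpha,k_2}\big)\le\alpha/n. \tag{9}$$

Inequality (9) is stronger than a bound on $\mathbf{II}$, because every rejection of the oracle is retained. Theorem 3.2 is proved in Appendix B. In Appendix C.2 we choose $x$ so that $\Gamma(x)\le(1+\eta)\Lambda+\eta/2$ for large $n$, which gives Theorem 2.3(ii).

The choice of $x$ depends on the sparsity. It is $x=1$ when $k_1=k_2=o(n)$, and it tends to infinity when $k_1\ll k_2$. The minimum in (4) makes this choice automatically.

## 4. Extension to Subbotin location–scale models

Fix $\zeta\ge1$ and replace $\phi$ by the density proportional to $e^{-|y|^\zeta/\zeta}$. The null density is $\phi((\cdot-\theta)/\sigma)/\sigma$, with $\theta$ and $\sigma$ unknown. Define $\Psi$, $q$, $G$, $s$, the oracle and FBH from this density.

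**Theorem 4.1.** *Lemma 2.1, Theorems 2.3, 3.1 and 3.2, and Corollaries 2.4 and 2.5 hold in this model, with $s^2-1$ and $v^2-1$ replaced by $s^\zeta-1$ and $v^\zeta-1$, and with*
$$D(\kappa)=\frac\zeta2\min_{x>0}\frac{\kappa+(1-\kappa)\Psi(x)}{x\phi(x)} .$$

With known scale and $\zeta>1$, RV found the boundary $n/(\log n)^{1-1/\zeta}$. With unknown scale, neither condition (5) nor the level $\alpha(1-\varepsilon)^{\gamma/(1-\gamma)}$ depends on $\zeta$. The constant $\sqrt{2\pi e}$ becomes $\zeta/(2\phi(1))$, which equals $e$ for the Laplace null.

## 5. Discussion

To first order, the cost of an unknown null is set by the largest scale factor that the alternatives can hide. The unknown mean contributes only to lower-order terms. The procedure does not need to identify the null: outer bounds on its extreme quantiles suffice.

The FDR guarantee holds for each $n$, but the optimality statement is asymptotic. The margins $j^+$ are conservative for moderate $n$, and we have not studied the procedure numerically. The exact loss is not determined when $k_1/n\to1/2$, or when $k_1$ is bounded and $\alpha\to0$. Dependent observations are not covered.

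## References

- Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.
- Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49, 272–294.
- Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46, 1932–1960.
- Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. *J. Amer. Statist. Assoc.* 99, 96–104.
- Ferreira, J. A. and Zwinderman, A. H. (2006). On the Benjamini–Hochberg method. *Ann. Statist.* 34, 1827–1849.
- Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.
- Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Amer. Statist. Assoc.* 102, 495–506.
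- Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
- Luo, Y. and Gao, C. (2024). Adaptive robust confidence intervals. arXiv:2410.22647.
- Martin, R. D. and Zamar, R. H. (1993). Bias robust estimation of scale. *Ann. Statist.* 21, 991–1017.
- Roquain, E. and Verzelen, N. (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? *Ann. Statist.* 50, 1095–1123. arXiv:1912.03109.
- Tong, T., Lin, H., Gang, B. and Zhang, R. (2026). ChauBoxplot and AdaptiveBoxplot: two R packages for boxplot-based outlier detection. arXiv:2601.13759.
- Tukey, J. W. (1977). *Exploratory Data Analysis.* Addison-Wesley.
- Wang, Q., Chai, S. and Gao, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.

## Appendix A. Proof of Theorem 3.1

All the appendices are written for a general exponent $\zeta\ge1$, so they also prove Theorem 4.1. The Gaussian case is $\zeta=2$.

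By passing to subsequences, we may assume that one of the regimes (A), (B), (C) holds.

### Step 1: A density with two readings

For a fixed $\delta\in(0,1/2)$, put
$$\pi_t=(1-\delta)\varepsilon_t\quad(t=1,2),\qquad\tilde s=s(\pi_1,\pi_2),\qquad\tilde a=-\log(1-\pi_2).$$
The integral in (2) decreases in the proportions and increases in the scale (Appendix C.1), so $\tilde s\le s$. Also $\tilde a\ge(1-2\delta)a$. By Lemma 2.1, we can therefore fix $\delta$ so small that, for large $n$,
$$\tilde s^\zeta-1\ge(1-\eta/2)(s^\zeta-1). \tag{10}$$

Let $\nu=\log k_1$. Define $w$ and $u$ by
$$n(1-\pi_2)\Psi(w)=\rho\nu,\qquad u=\tilde sw .$$
Let $\omega(y)=1/\rho$ for $|y|\ge u$, and $\omega(y)=1$ otherwise. Consider the probability density
$$h=C\max\{(1-\pi_1)\phi,\ (1-\pi_2)\,\omega\,\phi_{\tilde s}\}.$$
Without $\omega$, the maximum integrates to one. The factor $\omega$ adds a mass of at most $\nu/n$, so $1-\nu/n\le C\le1$.

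Set $\bar\pi_t=1-C(1-\pi_t)$. There are densities $f_1,f_2$ such that
$$h=(1-\bar\pi_1)\phi+\bar\pi_1f_1=(1-\bar\pi_2)\phi_{\tilde s}+\bar\pi_2f_2 .$$
We have $f_1\ne\phi$, because $h/\phi$ is unbounded.

Let $Y\sim h^{\otimes n}$. For $t=1,2$, the $t$-th decomposition generates $Y$ from i.i.d. Bernoulli$(\bar\pi_t)$ labels $Z_{t,i}$, where label 1 selects $f_t$. Let $\mathcal E_t=\{\sum_iZ_{t,i}\le k_t\}$. Given labels in $\mathcal E_t$, the law of $Y$ belongs to $\mathcal P$, has at most $k_t$ false nulls, and every label 0 marks a true null. For $t=1$, every label 1 marks a false null.

Since $\nu=o(k_1)$, eventually $\bar\pi_t\le(1-\delta/2)\varepsilon_t$. Chernoff's bound then gives $\mathbb P(\mathcal E_t^c)\le e^{-c_\delta k_t}$ for some $c_\delta>0$. By (3), the condition $\liminf\Lambda>0$ forces $k_2\gtrsim n/\log n$. Hence
$$\mathbb P(\mathcal E_1^c)=o(1),\qquad\mathbb P(\mathcal E_2^c)=o(\alpha). \tag{11}$$

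### Step 2: FDR control limits the probability of rejecting

Let $S=\{y:h(y)=C(1-\pi_1)\phi(y)\}$. If $Y_i\in S$, then $\phi_{\tilde s}/\phi\ge1/\tilde s$ gives
$$\mathbb P(Z_{1,i}=0\mid Y)=1,\qquad\mathbb P(Z_{2,i}=0\mid Y)\ge\frac{1-\pi_2}{\tilde s}\ge\frac1{2s}.$$
If $Y_i\notin S$, then $\mathbb P(Z_{2,i}=0\mid Y)=1/\omega(Y_i)\ge\rho$.

Put
$$U=\mathbb E\,\frac{|\{i\in R:Y_i\in S\}|}{|R|\vee1},\qquad V=\mathbb E\,\frac{|\{i\in R:Y_i\notin S\}|}{|R|\vee1}.$$
Consider the expected fraction of rejections that have $Z_{t,i}=0$. Conditioning on the labels shows that it is at most $\mathbf I(R,k_2)+\mathbb P(\mathcal E_t^c)$. Conditioning on $(Y,R)$ bounds it below by $U$ for $t=1$, and by $U/(2s)+\rho V$ for $t=2$. With (11), we get
$$U\le\alpha+o(1),\qquad\frac U{2s}+\rho V\le\alpha(1+o(1)).$$
Therefore
$$\mathbb P(R\ne\emptyset)=U+V\le\frac\alpha\rho+\alpha\Big(1-\frac1{2s\rho}\Big)_++o(1). \tag{12}$$

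### Step 3: Under the first reading, the oracle makes a true discovery

By Lemma D.1(b), $w^\zeta/\zeta\sim G(w)\sim\log(n/\alpha)$, and
$$\log\frac{\rho\nu}{n\Psi(u)}=G(\tilde sw)-G(w)-\tilde a\ge(1-o(1))(\tilde s^\zeta-1)\Big\{\log\frac{k_1}\alpha+\log\frac n{k_1}\Big\}-\tilde a .$$
In regimes (A) and (B), $\tilde a=o(\Lambda)$. In regime (C), Lemma 2.1 and $n/k_1\ge1/\kappa$ give $(\tilde s^\zeta-1)\log(n/k_1)\ge(1-o(1))\tilde a$. By (10), the display is thus at least $(1-\eta/2-o(1))\Lambda$ in all three regimes. Consequently, for some $c>0$ and all large $n$,
$$n\Psi(u)/\beta\le\nu\,e^{-(\eta/2-o(1))\Lambda}\le(1-c)\nu. \tag{13}$$

The count $N=|\{i:|Y_i|\ge u\}|$ is binomial with mean at least $C\nu\sim\nu\to\infty$. With probability tending to one, $N$ exceeds both $(1-c)\nu$ and $3\nu/4$. By (13), the level-$\beta$ BH procedure based on $\phi$ then rejects all these $N$ observations.

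The number of them with $Z_{1,i}=0$ is binomial with mean at most $n\Psi(u)\le\nu/2$. It is at most $3\nu/4$ with probability tending to one. So, with probability tending to one, the oracle rejects an observation with label 1.

### Conclusion

With probability at least $\mathbb P(R=\emptyset)-o(1)$, the event $\mathcal E_1$ holds, $R$ is empty, and the oracle makes a true discovery. The same lower bound holds conditionally on at least one label vector in $\mathcal E_1$. Together with (12), this proves (6). ∎

## Appendix B. Proof of Theorem 3.2

By invariance, we take $\theta=0$ and $\sigma=1$. We write $R=\mathrm{FBH}_{\alpha,k_2}$.

### B.1. Proof of (8)

We may assume that $\mathcal J\ne\emptyset$, since otherwise $R=\emptyset$.

**Step 1: The fences are valid.** Put $z_j^0=q(2j^+/n_0)$ and $w_r^0=q(\alpha'r/n_0)$. Let
$$\Omega=\{B_j\ge z_j^0\text{ and }A_j\le-z_j^0\text{ for all }j\text{ with }j^+<m\}.$$
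The number of true nulls above $z_j^0$ is binomial with mean $j^+$, and $j\le j^+-\sqrt{2Lj^+}$. Lemma D.2, symmetry and a union bound give $\mathbb P(\Omega^c)\le2ne^{-L}=\alpha/n$.

Since $n_0\ge m$, we have $z_j^0\ge z_j$. Hence $\widehat\sigma_{jl}\ge1$ on $\Omega$, for every $(j,l)\in\mathcal J$. By Lemma D.1(d), on $\Omega$,
$$B_j+\widehat\sigma_{jl}(w_r-z_j)_+\ge z_j^0+(w_r^0-z_j^0)_+\ge w_r^0 .$$
The same argument applies on the left. Thus, on $\Omega$ and for all $r$,
$$\widetilde\theta+\tau_r\ge w_r^0,\qquad\widetilde\theta-\tau_r\le-w_r^0. \tag{14}$$

**Step 2: Moving a rejected observation outwards changes nothing.** Suppose that $i$ is rejected on the right, that is, $Y_i=y>\widetilde\theta+\tau_{\widehat r}$. Replace $y$ by a larger value. The median is unchanged, because $y>\widetilde\theta$.

A pair $(j,l)$ with $B_j<y$ keeps its values $A_l$ and $B_j$. A pair with $B_j\ge y$ contributes at least $y-\widetilde\theta>\tau_{\widehat r}$ to the minimum in (4), both before and after the change.

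For every $r\ge\widehat r$ we have $\tau_r\le\tau_{\widehat r}$. So $\tau_r$ is unchanged, and so is the set of indices at distance more than $\tau_r$ from the median. It follows that $\widehat r$ and $R$ are unchanged.

Now fix $Y_{-i}=(Y_j)_{j\ne i}$. The values of $Y_i$ for which $i$ is rejected on the right form a possibly empty half-line, on which $\widehat r$ is constant. Call this constant $r_i$, with $r_i=1$ if the half-line is empty. It is a function of $Y_{-i}$, and it is measurable because it can be obtained by letting $Y_i\to\infty$ along the integers.

**Step 3: Integration.** Let $i\in\mathcal H_0$. By $|R|\ge\widehat r$, inequality (14), and the independence of $Y_i$ and $r_i$,
$$\mathbb E\Big[\frac{\mathbf 1\{i\text{ is rejected on the right}\}}{|R|\vee1}\mathbf 1_\Omega\Big]\le\mathbb E\Big[\frac{\mathbf 1\{Y_i>w^0_{r_i}\}}{r_i}\Big]=\frac{\alpha'}{2n_0}.$$
Rejections on the left are treated in the same way. Summing over $i\in\mathcal H_0$ gives
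$$\mathbb E\,\mathrm{FDP}(R)\le\alpha'+\mathbb P(\Omega^c)\le\alpha.\qquad∎$$

### B.2. Proof of (9)

Let $n_1\le k_1$, and consider the following events.

1. $|\widetilde\theta|\le b$.
2. The numbers of true nulls above $x$ and below $-x$ are each at most $(\sqrt{n_0\Psi(x)/2}+\sqrt L)^2$.
3. For each $r\in\{1,\dots,n\}$, at most $(\sqrt{r/2}+\sqrt L)^2$ true nulls have $p_i^*\le r/(2n)$.

If $\widetilde\theta>b$, then at most $n/2$ true nulls lie in $(-\infty,b]$. By the definition of $b$, their expected number is at least $n/2+\sqrt{nL/2}$. Hoeffding's inequality, and the same argument on the left, show that event 1 fails with probability at most $2e^{-L}$.

By Lemma D.2, events 2 and 3 fail with total probability at most $(n+2)e^{-L}$. Since $(n+4)e^{-L}\le\alpha/n$, it suffices to prove the inclusion on the intersection of the three events. Let $r=|\mathrm{BH}^*_\beta|$, and assume that $r\ge1$.

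**Step 1: The oracle makes at most $2M$ rejections.** Suppose that $r>2M$, and put $t=\sqrt{r/2}$. Then $t>\sqrt{k_1}+6\sqrt L$. The $p$-values rejected by the oracle are at most $\beta r/n\le r/(2n)$. Event 3 therefore gives
$$r\le k_1+(t+\sqrt L)^2\le(t-6\sqrt L)^2+(t+\sqrt L)^2<2t^2=r,$$
a contradiction. Hence $\alpha'r\le M$, and so $w_r\ge z\ge z'$.

**Step 2: A good pair in (4).** Let $j-1$ be the number of observations above $x$, and $l-1$ the number below $-x$. Define $\mu_+$ as $n_0\Psi(x)/2$ plus the number of false nulls above $x$. Define $\mu_-$ likewise with those below $-x$. Then
$$\mu_++\mu_-\le n_1+n_0\Psi(x)\le\mu,\qquad2\mu_\pm\le\mu+k_1 .$$
Event 2 gives $j\le1+(\sqrt{\mu_+}+\sqrt L)^2$. As $L\ge1$, it follows that $\sqrt{j^+}\le\sqrt{\mu_+}+4\sqrt L$. Similarly $\sqrt{l^+}\le\sqrt{\mu_-}+4\sqrt L$. The triangle inequality in $\mathbb R^2$ and $4\sqrt2<6$ yield
$$j^++l^+\le M<m,\qquad2(j^+\vee l^+)\le M'.$$
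Thus $(j,l)\in\mathcal J$ and $z_j\wedge z_l\ge z'$. Lemma D.1(c) gives $z_j+z_l\ge2z$. Since $B_j\le x$ and $A_l\ge-x$, we get $\widehat\sigma_{jl}\le v$. Using event 1 and $x=vz$,
$$\tau_r+b\le x+v(w_r-z')+2b=vw_r+\Delta. \tag{15}$$

**Step 3: Comparison of the thresholds.** By the convexity of $G$ and Lemma D.1(b),
$$\begin{aligned}G(vw_r+\Delta)&\le G(x)+v^\zeta\{G(w_r)-G(z)\}+\Delta G'(vw_1+\Delta)\\&=-\log\Psi(x)+v^\zeta\log\frac M{\alpha'r}+\Delta G'(vw_1+\Delta)\\&\le\log\frac n{\alpha'r}+\Gamma(x)\ <\ \log\frac n{\beta r}.\end{aligned}$$
With (15), this gives $q(\beta r/n)>\tau_r+b$.

Each of the $r$ observations rejected by the oracle has $|Y_i|\ge q(\beta r/n)$, and hence $|Y_i-\widetilde\theta|>\tau_r$. So $\widehat r\ge r$ and $\tau_{\widehat r}\le\tau_r$, and all these observations are rejected by $R$. ∎

## Appendix C. Additional proofs

### C.1. Proof of Lemma 2.1

Let $F(t)=\int\max\{(1-\varepsilon_1)\phi,(1-\varepsilon_2)\phi_t\}$ and $H(x)=\varepsilon_1+(1-\varepsilon_1)\Psi(x)$. For $t>1$, the ratio $\phi_t(y)/\phi(y)$ increases in $|y|$ from $1/t$ to infinity. The second term of the maximum is therefore the larger exactly on a set $\{|y|>x_t\}$, with $0<x_t<\infty$. Hence
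$$F(t)=1+\max_{x>0}\{(1-\varepsilon_2)\Psi(x/t)-H(x)\},$$
and the maximum is attained at $x_t$. In particular, $F$ is strictly increasing.

The function $F$ is jointly continuous in $(t,\varepsilon_1,\varepsilon_2)$. Moreover $F(1)=1-\varepsilon_1<1$ and $F(\infty)=2-\varepsilon_1-\varepsilon_2>1$. This gives existence, uniqueness, continuity and (A). It also shows that
$$(1-\varepsilon_2)\{\Psi(x/s)-\Psi(x)\}\le\varepsilon_2\{\kappa+(1-\kappa)\Psi(x)\}\quad\text{for all }x>0, \tag{16}$$
with equality at $x=x_s$.

**Regime (B).** Taking $x=1$ in (16) gives $s-1=O(\varepsilon_2)$. Put $\psi(y)=y\phi(y)$. Both $\psi(y)$ and $y\psi'(y)$ are bounded, so uniformly in $x$,
$$\Psi(x/s)-\Psi(x)=\int_1^s2\psi(x/t)\,\frac{dt}t=2(s-1)\,x\phi(x)+O(\varepsilon_2^2).$$
Divide (16) by its right side, which is at least $\kappa\varepsilon_2$, and take the supremum over $x$. We obtain
$$\frac{2(s-1)}{\varepsilon_2}\,\sup_{x>0}\frac{x\phi(x)}{\kappa_0+(1-\kappa_0)\Psi(x)}\longrightarrow1 .$$
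Since $s^\zeta-1\sim\zeta(s-1)$, this proves (B).

**Regime (C).** Fix $\delta\in(0,1)$. Let $x=q(\kappa^{1-\delta})$ and $z_0=q(H(x)/(1-\varepsilon_2))$. Then
$$0\le G(x)-G(z_0)=a+\log\frac{H(x)}{\Psi(x)}\le a+\varepsilon_2\kappa^\delta\sim a,$$
so $z_0^\zeta/\zeta\sim(1-\delta)\log(1/\kappa)$. Inequality (16) gives $s\le x/z_0$. By Lemma D.1(b),
$$s^\zeta-1\le\frac{G(x)-G(z_0)}{z_0^\zeta/\zeta}\le\frac{(1+o(1))\,a}{(1-\delta)\log(1/\kappa)}. \tag{17}$$
As $\delta$ is arbitrary, this is the required upper bound. In particular, $s-1=o(\varepsilon_2)$.

For the lower bound, let $y=x_s/s$. Equality in (16) gives
$$\varepsilon_1\le\Psi(y)-\Psi(sy)\le2(s-1)\,y\phi(y).$$
So $y\phi(y)\ge\kappa$ for large $n$, which implies $y^\zeta/\zeta\le(1+o(1))\log(1/\kappa)$. The two weighted densities agree at $x_s$, that is,
$$(s^\zeta-1)\,y^\zeta/\zeta=a+\log(1-\varepsilon_1)+\log s\ge(1-o(1))\,a .$$
These two facts give the matching lower bound. ∎

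### C.2. Proof of Theorem 2.3(ii)

By a subsequence argument, it suffices to find, in each regime, a point $x$ for which eventually $M<m$ and $\Gamma(x)\le(1+\eta)\Lambda+\eta/2$.

Under (1), $L=O(\log n)$, so $2k_1+\sqrt{2nL}<n$ eventually and $b=O(\varepsilon_1+\sqrt{\log n/n})$. If $v$ and $\Delta$ are bounded, Lemma D.1(b) gives
$$G'(vw_1+\Delta)=O\big((\log n)^{1-1/\zeta}\big)=o(\log n). \tag{18}$$

**Regime (A).** Let $s_0$ be the limit of $s$. Take for $x$ the equality point of (16) for the limiting proportions. Then $M/m\to\Psi(x/s_0)<1$ and $\limsup M'/m<2$. So $v\to s_0$ and $\Delta=O(1)$. By (18),
$$\Gamma(x)\sim(s_0^\zeta-1)\log(n/\alpha)\sim\Lambda .$$

**Regimes (B) and (C).** Fix $\delta\in(0,1)$. In (B), let $x$ attain the minimum defining $D(\kappa_0)$. In (C), let $x=q(\kappa^{1-\delta})$. Put $p=\Psi(x)$.

In both cases $\varepsilon_1/p\to0$, and $np\ge n^\delta$ eventually; in (C) this uses $\kappa\ge1/n$. Write $e_n$ for any term that is $O(n^{-\delta/3})$. Then $M=\mu(1+e_n)\sim np$, so $M<m$ eventually, and
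$$G(x)-G(z)=a+\log\Big(1+\frac{\varepsilon_1(1-p)}p\Big)+e_n,\qquad G(z)-G(z')=\log\frac{M'}M\le\frac{\varepsilon_1}p. \tag{19}$$
In (B), $z$ and $z'$ tend to $x$. In (C), they tend to infinity and $z^\zeta/\zeta\sim(1-\delta)\log(1/\kappa)$. In both cases $v\to1$. Since $G'\ge G'(0)>0$ on $[0,\infty)$, we get $\Delta=O(\varepsilon_1/p)+e_n$.

We now bound the three terms of (7). The second is $o(1)$.

For the third, $\varepsilon_1/p=O(\varepsilon_2/\log(2/\kappa))$ in both regimes. Together with (3) and the identity
$$\log n=\log k_1+\log(1/\kappa)+\log(1/\varepsilon_2), \tag{20}$$
this gives $(\varepsilon_1/p)\log n=O(1+\Lambda)$. By (18), the third term is $o(1+\Lambda)$.

For the first term, note that $\log(M/\alpha')=\log(k_1/\alpha)+\log(p/\varepsilon_1)+o(1)$.

- In (B), equation (19) gives $G(x)-G(z)=(1+o(1))\,\varepsilon_2\{\kappa_0+(1-\kappa_0)p\}/p+e_n$. Since $G'(x)=2\phi(x)/p$, we get $v^\zeta-1=(1+o(1))D(\kappa_0)\varepsilon_2+e_n$. Also $\varepsilon_2\log(p/\varepsilon_1)\to0$. The first term is therefore $\Lambda+o(1+\Lambda)$.
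- In (C), the computation in (17) gives
$$v^\zeta-1\le\frac{(1+o(1))\,a}{(1-\delta)\log(1/\kappa)}+e_n .$$
Here $\log(p/\varepsilon_1)=\delta\log(1/\kappa)+\log(1/\varepsilon_2)$, while $a\le\log2$ and $a\log(1/\varepsilon_2)$ is bounded. The first term is therefore at most $(\Lambda+\delta\log2)/(1-\delta)+o(1+\Lambda)$.

Choosing $\delta$ small in terms of $\eta$ completes the proof. ∎

### C.3. Proof of Corollary 2.4

Assume (5). Then $k_1/n\to0$, and (3) gives $(s^\zeta-1)\log(2k_1)\to0$. By (3) and (20), $s^\zeta-1=O(1/\log n)$. Thus $\Lambda\to0$ uniformly over $\alpha\in[1/\log n,1/2]$.

Theorem 2.3(ii) holds for every sequence of levels, and hence uniformly over this range. Letting $\eta$ decrease slowly with $n$, we find $\eta_n\to0$ such that
$$\sup_{\alpha\in[1/\log n,\,1/2]}\mathbf{II}\big(\mathrm{FBH}_{\alpha,k_2},k_1,\alpha(1-\eta_n)\big)\to0 .$$
Take $R_\alpha=\mathrm{FBH}_{\alpha\vee(1/\log n),\,k_2}$. Its FDR is at most $\alpha+1/\log n$. By the monotonicity of $\mathbf{II}$ in the level, this family is $(k_1,k_2)$-AMO.

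Conversely, suppose that the quantity in (5) is bounded away from zero along a subsequence. This remains true after replacing $k_1$ by $k_1\wedge\lfloor n/4\rfloor$, which can only decrease $\mathbf{II}$. Take $\alpha=1/4$. Along the subsequence, (1) holds and (3) gives $\liminf\Lambda>0$, hence also $k_1\to\infty$.

Apply Theorem 2.3(i), whose proof is valid along subsequences. Any family meeting the FDR requirement has $\liminf\mathbf{II}(R_\alpha,k_1,\alpha e^{-\Lambda/2})>0$ along this subsequence. For any $\eta_n\to0$, eventually $\alpha e^{-\Lambda/2}\le\alpha(1-\eta_n)$. So the power requirement fails. ∎

### C.4. Proof of Corollary 2.5

As noted after Theorem 2.3, $k_1\to\infty$. Since $\Lambda$ is bounded, $s\to1$. Hence the limit $\Lambda_0$ is the same for every fixed level.

For the lower bound, we may assume that $\beta e^{\Lambda_0}>\alpha$. Take $\eta$ small and $\rho=\beta e^{(1-\eta)\Lambda}$. Eventually $\alpha\le\rho\le1/(2s)$, so Theorem 3.1 gives $\mathbf{II}(R,k_1,\beta)\ge1-\alpha/\rho-o(1)$. Let $n\to\infty$ and then $\eta\to0$.

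For the upper bound, take $\delta>0$ so small that $\alpha_1=\beta e^{\Lambda_0+\delta}\le1/2$. Run $\mathrm{FBH}_{\alpha_1,k_2}$ with probability $1\wedge(\alpha/\alpha_1)$, and reject nothing otherwise. By Theorem 2.3(ii), this procedure has $\mathbf I(R,k_2)\le\alpha$ and $\mathbf{II}(R,k_1,\beta)\le(1-\alpha/\alpha_1)_++o(1)$. Let $n\to\infty$ and then $\delta\to0$. ∎

## Appendix D. Auxiliary results

**Lemma D.1.** *Let $\phi(y)\propto e^{-|y|^\zeta/\zeta}$ with $\zeta\ge1$.*

*(a) The function $G$ is increasing and convex on $\mathbb R$.*

*(b) As $y\to\infty$, $G'(y)\sim y^{\zeta-1}$ and $G(y)\sim y^\zeta/\zeta$. For $0\le z\le w$ and $v\ge1$,*
$$G(w)-G(z)\ge(w^\zeta-z^\zeta)/\zeta,\qquad G(vw)-G(vz)\le v^\zeta\{G(w)-G(z)\}.$$

*(c) If $t,t'>0$ and $t+t'<2$, then $q(t)+q(t')\ge2q((t+t')/2)>0$.*

*(d) If $t,t'\in(0,2)$ and $0<c\le1$, then $(q(ct)-q(ct'))_+\le(q(t)-q(t'))_+$.*

*Proof.* We have $1/G'(y)=\int_0^\infty\{\phi(y+t)/\phi(y)\}\,dt$. This is positive, and nonincreasing in $y$ because $\phi$ is log-concave. Part (a) follows.

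For $y>0$, a change of variable gives
$$\frac{y^{\zeta-1}}{G'(y)}=\int_0^\infty e^{-t}\,(1+\zeta t/y^\zeta)^{1/\zeta-1}\,dt .$$
The right side is nondecreasing in $y$ and tends to 1. Hence $G'(y)\ge y^{\zeta-1}$ and $G'(vy)\le v^{\zeta-1}G'(y)$. Integration gives (b).

The interval $[-q(t'),q(t)]$ has mass $1-(t+t')/2$. Since $\phi$ is symmetric and unimodal, the centered interval is the shortest with this mass. This is (c).

By (a), the map $y\mapsto q(e^{-y})=G^{-1}(y)$ is increasing and concave. Its increments do not increase under a shift to the right, which is (d). ∎

**Lemma D.2.** *Let $N$ be binomial with mean $\mu\le\bar\mu$, and let $L>0$. Then*
$$\mathbb P\big(N>(\sqrt{\bar\mu}+\sqrt L)^2\big)\le e^{-L},\qquad\mathbb P\big(N<\mu-\sqrt{2L\mu}\big)\le e^{-L}.$$

*Proof.* Bernstein's inequality gives $\mathbb P(N>\mu+\sqrt{2L\mu}+2L/3)\le e^{-L}$, which implies the first bound. The second is Chernoff's bound for the lower tail. ∎
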